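\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ths}{\theta^\star}
\newcommand{\hth}{\hat\theta}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\Vl}{V_{\mathrm{last}}}
\newcommand{\tl}{t_{\mathrm{last}}}
\newcommand{\bb}{\bar\beta}
\newcommand{\bs}{\bar\sigma}

\title{\LARGE\bf A Short Regret Analysis of Distributed Multi-Task Bandits
with Context Distribution and Stage-wise Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Lin and Moothedath on DiSC-UCB, an
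algorithm for $M$ cooperating linear bandit agents with hidden contexts and
stage-wise constraints. In dimension $d$ and over $T$ rounds, its regret is
$O(d\sqrt{MT}\log^2T)$ and its communication cost is $O(M^{1.5}d^3)$. We keep
the algorithm, its confidence radius and the success probability, and our
constants do not depend on $d$, $M$ or $T$. The conservative actions are counted
by inspecting a single epoch, and one trace--determinant inequality controls
both this count and the remaining regret. The only results quoted are the
inequalities of Hoeffding, Azuma and Golden--Thompson. We state two hypotheses
that the original statement lacks: the exploration noise is nondegenerate, and
each agent receives its own draw from the context distribution. Examples show
that the theorem is false without either one.
\end{abstract}

\begin{IEEEkeywords}
Distributed learning, linear bandits, conservative exploration, hidden contexts
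\end{IEEEkeywords}

\section{Introduction}
A linear contextual bandit is a repeated decision problem in which the mean
reward is an unknown linear function of a feature vector, determined by the
action and the current context. The learner is judged by its regret, the reward
it loses relative to the best actions.

Lin and Moothedath \cite{LM} add three features to this problem. First, the
learner sees a distribution of the context in place of the context itself.
Second, it should earn a fixed fraction of a baseline reward in every round.
Third, $M$ agents with related tasks pool their data through a server. In their
algorithm, DiSC-UCB, an agent plays a randomly perturbed baseline when its Gram
matrix has a small eigenvalue, and plays optimistically otherwise. Their main
result \cite[Theorem~3]{LM} bounds its regret and communication cost.

The proof in \cite{LM} imports the regret of the unconstrained algorithm
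\cite[Proposition~3]{LM} and takes the communication bound from \cite{Wang}. It
then bounds the number of conservative rounds from above and below, using Weyl's
inequality, the matrix Azuma inequality and a quadratic inequality. Those bounds
\cite[Theorem~2]{LM} assume that $MT$ is below the eigenvalue threshold of the
algorithm, which fails for large $T$. In this paper we prove the main result
directly, without the imported bounds and without that restriction.

\subsection{Our Contributions}
\begin{enumerate}
\item We count conservative actions by looking only at the last epoch that
contains one (Theorem~\ref{thm:count}). Earlier conservative actions have
already been shared, and the synchronization rule limits what each agent can add
within that epoch. No lower bound on the count and no quadratic inequality are
needed.
\item The inequality $1+\tr A\le\det(I+A)$ behind this count also bounds the
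regret of the optimistic actions (Theorem~\ref{thm:dec}). The communication
bound takes one use of Cauchy--Schwarz. Together these give the main result
(Theorem~\ref{thm:main}).
\item We prove the required confidence bound with the original radius
(Lemma~\ref{lem:conf}). It cannot simply be quoted, because the synchronization
times depend on the data.
\item We identify two hypotheses missing from \cite{LM}, stated in
Assumptions~\ref{as:noise} and~\ref{as:zeta}, and show in Appendix~\ref{app:toy}
that neither can be dropped.
\end{enumerate}
The separate results of \cite{LM} on safety and on unknown baseline rewards are
outside our scope.

\subsection{Related Work}
\noindent{\bf Multi-task and distributed bandit learning:}
The synchronization rule and the division of epochs into good and bad ones are
due to Wang et al.\ \cite{Wang}. We keep that division, but avoid their
reduction to a single fictitious agent and their second division into long and
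short epochs. Expected features, with the hidden context treated as noise, come
from \cite{KK}. Optimism and the telescoping of log-determinants follow
\cite{APS}. Lemma~\ref{lem:conf} combines the method of mixtures \cite{PKL,APS}
with the classical stopping argument for maximal inequalities. Li and Wang
\cite[Appendix~A]{LW} pointed out that data-dependent synchronization breaks the
usual appeal to \cite{APS}. He et al.\ \cite{He} bound local and shared data
separately, with a different radius.

\noindent{\bf Constrained bandits:}
Stage-wise constraints and the perturbed baseline were introduced in \cite{KB}.
Moradipari et al.\ \cite{MTA} count the conservative rounds of one agent by
observing that each requires a small least eigenvalue and tends to raise it. We
use the same principle. Their count, and its networked version in \cite{AML},
concern a single Gram matrix and rest on matrix Azuma and a quadratic
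inequality. We use the trace exponential of Ahlswede and Winter \cite{AW},
multiplied over $M+1$ Gram matrices.

\section{Problem Formulation and Notation}
\noindent{\bf Notations:}
We write $\|z\|_V^2=z^\top Vz$, $\preceq$ for the semidefinite order, and
$L=\log(MT)$. We fix $\delta\in(0,1)$ and assume $T>M$, as does the proof in
\cite{LM}. The symbol $\lesssim$ hides a factor that depends only on the
parameters $\alpha,r_l,\rho,\nu$ below.

\noindent{\bf Problem Formulation:}
We start from the form to which \cite{LM} reduces the multi-task problem. There
is one unknown $\ths\in\bR^d$, and agent $i$ has its own feature map
$\phi_i(x,c)$ on actions and contexts. A \emph{pull} is the turn of one agent in
one round. We number the pulls $n=1,\dots,MT$, round by round.

Let pull $n$ belong to agent $i$ and round $t$. The agent sees a distribution
$\mu_t$, and hence the expected features
$\psi_n(x)=\bE_{c\sim\mu_t}\phi_i(x,c)$, but not the context $c_n$. It also sees
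a baseline action $b_n$ and its expected reward $r_n=\psi_n(b_n)^\top\ths$. If it
plays an action $x$, we set $z_n=\psi_n(x)$ and $f_n=\phi_i(x,c_n)$. If it makes
a \emph{conservative} pull, it draws a random vector $\zeta_n$, and we set
\[
z_n=(1-\rho)\psi_n(b_n)+\rho\zeta_n,\qquad
f_n=(1-\rho)\phi_i(b_n,c_n)+\rho\zeta_n .
\]
In both cases it records $z_n$ and the reward $y_n=f_n^\top\ths+\eta_n$. Let
$x_n^\star$ maximize $\psi_n(x)^\top\ths$, and put $z_n^\star=\psi_n(x_n^\star)$
and $f_n^\star=\phi_i(x_n^\star,c_n)$. The regret and the gap of pull $n$ are
\[
\R_T=\sum_{n=1}^{MT}(f_n^\star-f_n)^\top\ths,\qquad
\Delta_n=(z_n^\star-z_n)^\top\ths .
\]

\begin{assume}\label{as:bound}
We have $\|\ths\|_2\le1$, $\|\phi_i(x,c)\|_2\le1$ and
$\phi_i(x,c)^\top\ths\in[0,1]$. The baseline satisfies
$0<r_l\le r_n\le r_h\le1$ and $z_n^{\star\top}\ths-r_n\le\kappa_h\le1$. The
constraint level is $\alpha\in(0,1)$, and $0<\rho\le\alpha r_l/(1+r_h)$.
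\end{assume}

\begin{assume}\label{as:noise}
Given the entire history up to and including the choice of $z_n$, the context
$c_n$ has law $\mu_t$. Given also $c_n$, we have
$\bE e^{s\eta_n}\le e^{s^2\sigma^2/2}$ for all real $s$.
\end{assume}

\begin{assume}\label{as:zeta}
Each $\zeta_n$ is a unit vector with mean zero, drawn independently of the past,
and $\bE\zeta_n\zeta_n^\top\succeq(\nu/d)I$ for some $\nu>0$.
\end{assume}

\begin{remark}
These assumptions differ from those of \cite{LM} in two places. That paper
writes one context per round for all agents, although its Lemma~1 treats the
pooled errors as fresh noise at every pull, which is what
Assumption~\ref{as:noise} provides. It also omits the covariance condition,
which is imposed in \cite{MTA}. The learner chooses the law of $\zeta_n$, and
the uniform law on the sphere has $\nu=1$.
\end{remark}

\section{Distributed Stage-wise Bandits with Context Distribution}
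\subsection{The DiSC-UCB Algorithm}
\noindent{\bf Confidence set and pruned action set:}
For a set $J$ of pulls, let $W_J=\sum_{k\in J}z_kz_k^\top$. The agent making
pull $n$ knows the set $D_n$ consisting of all pulls before the last
synchronization and its own pulls since then. With $\bs=\sqrt{1+\sigma^2}$, it
computes
\[
V_n=I+W_{D_n},\qquad \hth_n=V_n^{-1}\sum_{k\in D_n}y_kz_k,\qquad
\Lambda_n=\log\det V_n+2\log\frac2\delta,\qquad
\beta_n=\bs\sqrt{\Lambda_n}+1 .
\]
Thus $\beta_n$ is the radius $\beta_{t,i}(\sqrt{1+\sigma^2},\delta/2)$ of
\cite{LM}. The pruned action set is
\[
\X_n=\Big\{x:\ \psi_n(x)^\top\hth_n\ge
\beta_n/\sqrt{\lmin(V_n)}+(1-\alpha)r_n\Big\}.
\]
If $\X_n\neq\emptyset$ and
\begin{equation}\label{eq:test}
\lmin(V_n)\ge\big(2\beta_n/(\alpha r_n)\big)^2,
\end{equation}
the pull is \emph{optimistic}: the agent plays an $x\in\X_n$ with the largest
index $\psi_n(x)^\top\hth_n+\beta_n\|\psi_n(x)\|_{V_n^{-1}}$. Otherwise the pull
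is conservative.

\noindent{\bf Synchronization:}
The synchronizations cut the sequence of pulls into \emph{epochs}. In a given
epoch, let $\tl$ be the round of the preceding synchronization and $\Vl$ the
matrix shared then (initially $0$ and $I$). The \emph{gain} of a set $J$ of
pulls in this epoch is
\[
g(J)=\log\det(\Vl+W_J)-\log\det\Vl .
\]
After its pull in round $t$, an agent whose pulls so far in the epoch form the
set $J$ requests a synchronization if
\[
(t-\tl)\,g(J)\ge B:=TL/(dM).
\]
The request may be served at once or at the end of the round; our proof covers
both. A synchronization transmits $O(Md^2)$ numbers.

\noindent{\bf Three elementary facts:}
From now on $d\ge2$; Appendix~\ref{app:one} treats $d=1$. First, the gains of
the epochs $E$ telescope, so the AM--GM inequality gives
\begin{equation}\label{eq:total}
\sum_E g(E)=\log\det\Big(I+\sum_nz_nz_n^\top\Big)\le d\log(1+MT/d)\le dL .
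\end{equation}
In particular $\beta_n\le\bb:=\bs\sqrt{dL+2\log(2/\delta)}+1$. This uniform
bound plays the role of $\beta_T$ in \cite{LM}. Second,
\begin{equation}\label{eq:trigger}
|J|\,g(J)\le B\quad\text{if $J$ is a set of one agent's pulls in an epoch,
excluding its last two there.}
\end{equation}
Indeed, if $J\ne\emptyset$, the agent's next-to-last pull raised no request, and
at that time $t-\tl\ge|J|$. Third, for $V\succ0$ and $W\succeq0$,
\begin{equation}\label{eq:key}
\min\{1,\tr(V^{-1}W)\}\le\frac32\log\frac{\det(V+W)}{\det V},
\end{equation}
because $\min\{1,s\}\le\frac32\log(1+s)$ for $s\ge0$, and $1+\tr A\le\det(I+A)$
for $A=V^{-1/2}WV^{-1/2}$.

\subsection{Theoretical Analysis of the Confidence and Pruned Sets}
An agent's data consist of an initial segment of its own pulls and an initial
segment of the other agents' pulls. We handle the random length of the second
segment by taking a maximum over it.

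\begin{lemma}\label{lem:conf}
There is an event $\Ev$ of probability at least $1-M\delta/2$ on which
$\|\hth_n-\ths\|_{V_n}\le\beta_n$ for every pull $n$ that satisfies
\eqref{eq:test}.
\end{lemma}
\begin{proof}
Put $q=\bs^2/(\sigma^2+\frac14)>1$ and $a=4\bs^2$, so that $q/(q-1)=a/3$. The
error $\varepsilon_k=y_k-z_k^\top\ths$ is $\eta_k$ plus a centered variable
confined to an interval of length $1$. By Proposition~\ref{prop:H}, its
conditional moment generating function is at most $e^{s^2\bs^2/(2q)}$. For
$u\in\bR^d$, give pull $k$ the weight
\[
\exp\big(\varepsilon_k\,u^\top z_k/\bs-(u^\top z_k)^2/2\big).
\]
Both this weight and its $q$th power have conditional mean at most $1$.

Fix an agent. Among the first $n$ pulls, let $X_n$ be the product of its weights
and $Y_n$ the product of all other weights, and let
$Y_n^*=\max_{0\le m\le n}Y_m$. Only one of $X$ and $Y$ moves at each pull. So
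$X$ and $XY^q$ are supermartingales, also when $Y$ is frozen on first exceeding
a level $v$. For every stopping time $\tau\le MT$ it follows that
\[
\bE[X_\tau Y_\tau^*]=\int_0^\infty\bE\big[X_\tau\mathbf 1\{Y_\tau^*>v\}\big]\,dv
\le\int_0^\infty\min\{1,v^{-q}\}\,dv=\frac a3 .
\]
The product of the weights of the pulls known to the agent after pull $n$ and
any ensuing synchronization is at most $X_nY_n^*$. Let $Z_n$ be the average of
this product over $u\sim\mathcal N(0,I/a)$. Then $\bE Z_\tau\le a/3$, so $Z$
reaches $2a/(3\delta)$ with probability at most $\delta/2$. Let $\Ev$ be the
event that this happens for no agent.

Now let pull $n$ satisfy \eqref{eq:test}, and drop the index $n$ from
$D,V,\Lambda,\beta,\hth$. With $S=\sum_{k\in D}\varepsilon_kz_k$ and
$A=aI+W_D$, the Gaussian integral for the acting agent equals
\[
Z_{n-1}=(a^d/\det A)^{1/2}\exp\big(\|S\|_{A^{-1}}^2/(2\bs^2)\big).
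\]
By \eqref{eq:test}, $\lmin(V)\ge4\beta^2\ge\max\{4,a\Lambda\}$. Hence
$\Lambda\ge d$ and $A\preceq(1+1/\Lambda)V$. Since $a^d\ge a^2$, on $\Ev$ we get
\begin{equation}\label{eq:S}
\|S\|_{A^{-1}}^2/\bs^2\le\log\det A+2\log\frac{2}{3\delta}
\le\Lambda+\frac d\Lambda-2\log3\le\Lambda-1 .
\end{equation}
Thus $\|S\|_{V^{-1}}^2\le\bs^2(1+1/\Lambda)(\Lambda-1)\le\bs^2\Lambda$. The
lemma follows from $\hth-\ths=V^{-1}(S-\ths)$ and $\|\ths\|_{V^{-1}}\le1$.
\end{proof}

Write $w_n=\|z_n\|_{V_n^{-1}}\le1$ and $h=(3\bb/(\alpha r_l))^2$.

\begin{lemma}\label{lem:prune}
On $\Ev$, every conservative pull has $\lmin(V_n)\le h$, and every optimistic
pull has $\Delta_n\le\min\{1,2\bb w_n\}$.
\end{lemma}
\begin{proof}
If \eqref{eq:test} holds, then $\xi:=\beta_n/\sqrt{\lmin(V_n)}\le\alpha r_n/2$,
and so $z_n^{\star\top}\hth_n\ge r_n-\xi\ge\xi+(1-\alpha)r_n$. Thus
$x_n^\star\in\X_n$ and the pull is optimistic. This proves the first claim. At
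an optimistic pull, the index of the chosen action is at least that of
$x_n^\star$, hence at least $z_n^{\star\top}\ths$. It is also at most
$z_n^\top\ths+2\beta_nw_n$. Finally, $\Delta_n\le1$ by
Assumption~\ref{as:bound}.
\end{proof}

\subsection{Regret Analysis}
Let $N$ be the total number of conservative pulls, and let
\[
Q=\bb\sqrt{dMTL}=dM\bb\sqrt B .
\]
Since $M\le T$ and $\bb^2\ge dL$, we have $MdL\le Q$. As in \cite{LM}, we first
split the regret into the costs of optimism, of the hidden contexts and of the
conservative pulls.

\begin{theorem}\label{thm:dec}
On $\Ev$, outside an event of probability at most $\delta/4$,
\[
\R_T\le\underbrace{(6+4L)Q}_{\text{Term 1}}
+\underbrace{\sqrt{2MT\log(4/\delta)}}_{\text{Term 2}}
+\underbrace{N(\kappa_h+\rho r_h+\rho)}_{\text{Term 3}} .
\]
\end{theorem}
\begin{proof}
Once $z_n$ is chosen, the $n$th summand of $\R_T$ has conditional mean
$\Delta_n$ and lies in an interval of length $2$. By Proposition~\ref{prop:H},
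$\R_T-\sum_n\Delta_n$ exceeds Term~2 with probability at most $\delta/4$. A
conservative pull has
$\Delta_n=(z_n^{\star\top}\ths-r_n)+\rho r_n-\rho\zeta_n^\top\ths$, which gives
Term~3. It remains to bound $\sum_n\min\{1,2\bb w_n\}$ by Term~1.

Call an epoch $E$ \emph{good} if $\tr(\Vl^{-1}W_E)\le1$. In a good epoch,
$V_n\succeq\Vl$ and \eqref{eq:key} give
\[
\sum_{n\in E}w_n^2\le\tr(\Vl^{-1}W_E)\le\tfrac32g(E).
\]
By \eqref{eq:total} and Cauchy--Schwarz, the good epochs contribute at most
$2\bb\sqrt{MT\cdot\frac32dL}\le3Q$.

Every other epoch has $g(E)\ge\frac23$ by \eqref{eq:key}, so there are at most
$\frac32dL$ of them. In such an epoch, let $J$ consist of all pulls of one agent
except its last two. Applying \eqref{eq:key} to $V_n$ and $z_nz_n^\top$ and
telescoping gives $\sum_Jw_n^2\le\frac32g(J)$. Hence $\sum_Jw_n\le\sqrt{3B/2}$
by Cauchy--Schwarz and \eqref{eq:trigger}. These epochs therefore contribute at
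most $\frac32dL\cdot M\big(2\bb\sqrt{3B/2}+2\big)\le4LQ+3Q$.
\end{proof}

Next we bound $N$.

\begin{theorem}\label{thm:count}
On $\Ev$, outside an event of probability at most $\delta/4$, we have
$N\lesssim\min\{Q,\,Md\bb^2\}$.
\end{theorem}
\begin{proof}
Let $\gamma=\rho^2\nu/(2d)$. At a conservative pull, averaging over $\zeta_n$
gives $\bE z_nz_n^\top\succeq2\gamma I$. Also
$e^{-z_nz_n^\top}\preceq I-\frac12z_nz_n^\top$, since $\|z_n\|_2\le1$. By
Proposition~\ref{prop:GT}, any symmetric $C$ determined before the draw
satisfies
\[
\bE\tr e^{-C-z_nz_n^\top}\le\tr\big(e^{-C}\,\bE e^{-z_nz_n^\top}\big)
\le e^{-\gamma}\tr e^{-C}.
\]
For $0\le s<MT$, let $C_0$ be the sum of $z_nz_n^\top$ over conservative pulls
$n\le s$, and $C_i$ the sum over the conservative pulls $n>s$ of agent $i$.
Built up pull by pull, $e^{\gamma N}\prod_{j=0}^M\tr e^{-C_j}$ is a
supermartingale starting at $d^{M+1}$. Apply $\tr e^{-C}\ge e^{-\lmin(C)}$,
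Markov's inequality and a union bound. With probability at least $1-\delta/4$,
for all $s$,
\begin{equation}\label{eq:N}
\gamma N\le\sum_{j=0}^M\lmin(C_j)+(M+1)\log d+\log\frac{4MT}\delta .
\end{equation}

Suppose $N>0$. Consider the last epoch that contains a conservative pull, and
let $s$ be the number of pulls before it. Lemma~\ref{lem:prune} gives
$\lmin(C_0)\le\lmin(\Vl)\le h$. Let $J$ consist of the conservative pulls of
agent $i$ in this epoch except the last two, and put $m=\lmin(W_J)$. Then
$\lmin(C_i)\le m+2$. If $J\neq\emptyset$, Lemma~\ref{lem:prune} at the agent's
last conservative pull gives $m\le h$. Since $\tr(\Vl^{-1}W_J)\ge m/h$,
inequality \eqref{eq:key} yields $m/h\le\frac32g(J)$. Moreover
$dm\le\tr W_J\le|J|$. Multiplying these two bounds and using
\eqref{eq:trigger}, we obtain
\[
m\le\min\big\{h,\sqrt{3hB/(2d)}\big\}.
\]
Insert this in \eqref{eq:N}, and use $1/\gamma\lesssim d$, $h\lesssim\bb^2$ and
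$\log(4MT/\delta)\le\bb^2$. The first bound on $m$ gives $N\lesssim Md\bb^2$,
and the second gives
\[
N\lesssim d\bb^2+Md(1+\log d)+Q .
\]
If $d>MT$, then $N\le MT\lesssim Q$ trivially. Otherwise the middle term is
$\lesssim MdL\le Q$. As $N\le MT$, the first term may be replaced by
$\min\{MT,d\bb^2\}\le\bb\sqrt{dMT}\lesssim Q$.
\end{proof}

Combining the two theorems gives the main result of \cite{LM}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bound}--\ref{as:zeta}, with probability at least
$1-M\delta$, DiSC-UCB satisfies
\[
\R_T\le4\bb\sqrt{dc'L}+4\bb\sqrt{MTdL}\;L+\sqrt{2c'\log(2/\delta)}
+c''(\kappa_h+\rho r_h+\rho),
\]
where $c'=O(MT)$ and $c''=O(\sqrt{MT})$. For $\delta=1/(M^2T)$ this bound is
$O(d\sqrt{MT}\log^2T)$. The communication cost is always $O(M^{1.5}d^3)$. The
implied constants depend only on $\alpha,r_l,\rho,\nu,\sigma$.
\end{theorem}
\begin{proof}
The failure probabilities add up to $M\delta/2+\delta/4+\delta/4\le M\delta$. By
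Theorem~\ref{thm:count}, Term~3 is at most $KQ$ for a constant $K\lesssim1$. So
Theorem~\ref{thm:dec} gives the inequality with $c'=(2+K)^2MT$ and any
$c''\ge0$, in particular $c''=\sqrt{MT}$. For $\delta=1/(M^2T)$ we have
$\bb=O(\sqrt{dL})$ and $L\le2\log T$, which gives the rate.

{\bf Communication:}
Suppose there are $P$ synchronizations. If the $p$th ends the epoch $E_p$ in
round $t_p$, and $t_0=0$, then $(t_p-t_{p-1})\,g(E_p)\ge B$. By Cauchy--Schwarz
and \eqref{eq:total},
\[
P\sqrt B\le\sum_{p=1}^P\sqrt{(t_p-t_{p-1})\,g(E_p)}\le\sqrt{TdL}.
\]
Hence $P\le d\sqrt M$, and each synchronization costs $O(Md^2)$.
\end{proof}

\begin{remark}
The second bound of Theorem~\ref{thm:count} allows the alternative choice
$c'=3MT$ and $c''\lesssim Md\bb^2$, in which $c''$ is logarithmic in $T$. A
footnote to the proof in \cite{LM} proposes closed forms for $c'$ and $c''$.
They are not part of the theorem and we do not claim them; the one for $c'$ is
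negative for large $T$.
\end{remark}

\section{Conclusion}
We proved the regret and communication bounds of DiSC-UCB, uniformly in $d$ and
$M<T$, under two additional hypotheses that cannot be dropped. Synchronization
enters the regret sums only through \eqref{eq:trigger}, and the single
inequality \eqref{eq:key} converts gains into bounds for both optimistic and
conservative pulls.

\appendices
\section{Toy Examples}\label{app:toy}
In both examples $d=2$, $\ths=(1,0)$, $\eta_n=0$, and all agents have the same
feature map.

\noindent{\bf Degenerate exploration:}
Take two actions with features $(1,0)$ and $(\frac12,0)$, the second being the
baseline, and let $\zeta_n=\pm(1,0)$ with equal probability. Then $\lmin(V_n)=1$
for all $n$, so \eqref{eq:test} never holds. Every pull is conservative and
loses at least $(1-\rho)/2$. The regret is linear in $MT$.

\noindent{\bf One context for all agents:}
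Let $\zeta_n$ be uniform on the circle, and let all agents in round $t$ share
one uniform random sign $c_t$, independent across rounds. Take a baseline with
feature $(\frac14,0)$, two actions with features $z_\pm=(\frac12,\pm\frac12)$,
and a best action with feature $(\frac12+\epsilon+\frac{c_t}4,0)$, where
$0<\epsilon\le\frac14$.

Until the best action is played, the rewards are noiseless and
$\hth_n=(I-V_n^{-1})\ths$. So $\|\hth_n\|_2\le1$ and
$\|\hth_n-\ths\|_{V_n}\le1\le\beta_n$. As in Lemma~\ref{lem:prune}, both $z_\pm$
survive pruning whenever \eqref{eq:test} holds. Let $z_0=(\frac12,0)$ be their
midpoint. The quantity
\[
\tfrac12\big(\|z_+\|_{V^{-1}}+\|z_-\|_{V^{-1}}\big)-\|z_0\|_{V^{-1}}
\]
has a positive minimum $\omega$ on the compact set $I\preceq V\preceq MT\,I$.
The index of one of $z_\pm$ thus exceeds that of $z_0$ by at least
$\beta_n\omega$, while the index of the best action exceeds it by at most
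$2\beta_n\epsilon$. For $\epsilon<\omega/2$ the best action is therefore never
played.

Since $\rho\le\frac15$, every pull then earns at most $\frac12$, and
$\R_T\ge\frac M4\sum_tc_t$. Take $M=T-1$. By the central limit theorem,
$\R_T\ge M\sqrt T/4$ with probability at least $0.1$ for large $T$. The
conclusion of Theorem~\ref{thm:main} would give $\R_T=O(T\log^2T)$ with
probability $1-1/(MT)$, a contradiction.

\section{Preliminaries}
\begin{prop}[Hoeffding, Azuma \cite{Hoeffding,Azuma}]\label{prop:H}
A centered random variable $U$ with values in an interval of length $\ell$
satisfies $\bE e^{sU}\le e^{s^2\ell^2/8}$ for all real $s$. If $U_1,\dots,U_k$
are martingale differences, each confined to an interval of length $\ell$ given
the past, then $\mathbb P(\sum_jU_j\ge v)\le e^{-2v^2/(k\ell^2)}$ for $v>0$.
\end{prop}

\begin{prop}[Golden--Thompson \cite{Golden,Thompson}]\label{prop:GT}
Real symmetric matrices $F,G$ of the same size satisfy
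$\tr e^{F+G}\le\tr(e^Fe^G)$.
\end{prop}

\section{The Case $d=1$}\label{app:one}
We used $d\ge2$ only in \eqref{eq:total} and \eqref{eq:S}. For $d=1$ the gains
sum to at most $2L$, so $P\le\sqrt{2M}$. We still have $\beta_n\le\bb$, because
$V_n\le MT$. The bound in \eqref{eq:S} increases by $\log a\le\Lambda$, so
Lemma~\ref{lem:conf} holds with $2\beta_n$ in place of $\beta_n$.

If $V_n>h$, then \eqref{eq:test} holds and $\xi\le\alpha r_n/3$ in the notation
of Lemma~\ref{lem:prune}. Hence
$z_n^\star\hth_n\ge r_n-2\xi\ge\xi+(1-\alpha)r_n$, and the pull is optimistic.
This is the first claim of that lemma, which is the only one used in
Theorem~\ref{thm:count}.

For Theorem~\ref{thm:dec}, assume by symmetry that $\ths>0$, so that all
$\psi_n(x)\ge0$. A nonempty $\X_n$ forces $\hth_n>0$. An optimistic pull then
selects the largest $\psi_n(x)$ and has $\Delta_n=0$, so Term~1 is not needed.
Theorem~\ref{thm:main} follows as before.

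\end{document}
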